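\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{\bf The Price of Unknown Variance Components in Subsampling for Hierarchical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampling makes linear mixed models affordable for large hierarchical data, but the subdata is usually chosen before the variance components can be estimated. When every group contains a two-level orthogonal array, one subdata set is known to be optimal for all values of these components. We determine how much of this property survives for arbitrary data. With $h$ nested random factors, $p$ fixed effects and $m=n/p\to\infty$, every data set has a subset of size $n$ whose $D$-efficiency is at least
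\[
(1-o(1))\,h!\left(\frac{h\log\log m}{\log m}\right)^{h}
\]
for all variance components simultaneously. The bound is best possible, including its constant, and a deterministic algorithm attains it. Allowing crossed factors costs a further factor of $h!$ when the variance ratios are bounded, and an unbounded factor otherwise. With one random factor, the worst-case loss under $A$-optimality has order $p+\log n/\log\log n$, whereas one pilot stage reduces the loss under $D$-optimality to an absolute constant.
\end{abstract}

\section{Introduction}\label{sec1}

Many data sets are too large to analyze in full, and in many studies the covariates are cheap while each response is costly. Subsampling meets both difficulties by keeping a small and informative part of the data. For linear regression, the available methods include leverage sampling (Ma and Sun, 2015), information-based selection (Wang et al., 2019), orthogonal subsampling (Wang et al., 2021), and methods based on optimal approximate designs (Allen-Zhu et al., 2021; Yang et al., 2026). In that model the error variance only scales the information matrix, so it does not affect which points should be selected.

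For hierarchical data, the information matrix depends on ratios of variance components. Zhu et al.\ (2024) studied the random intercept model and proposed group-orthogonal subsampling (GOSS). They proved that equal-sized two-level orthogonal arrays from all groups are $D$- and $A$-optimal for every variance ratio, and concluded that no preliminary estimate is needed. Their theorem requires each group to contain such an array on a common cube. When groups differ in size, location or spread, the best subdata does depend on the ratio. Weak correlation favors exhausting a few informative groups, while strong correlation favors visiting many. It is therefore natural to ask how close to optimal a single subdata set can be when nothing is assumed about the data.

The usual measure of such robustness is the standardized maximin efficiency (Dette, 1997). Maximin designs for unknown variance components have been obtained for particular experiments; see, for example, Majumdar and Stufken (2008), van Breukelen and Candel (2015), and Wu et al.\ (2017). The closest general result known to us is due to Braess and Dette (2007). For nonlinear regression with independent observations, they average locally optimal designs over a grid, and obtain an efficiency inversely proportional to the length of the parameter interval on a suitable scale. We know of no bound for mixed models that holds for arbitrary covariates and groupings.

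In this paper, we find the exact asymptotic worst case of the maximin efficiency. We call its reciprocal the \emph{price} of unknown variance components. For one random factor the price is $(1+o(1))\log m/\log\log m$, where $m$ is the number of selected points per fixed effect. Hence no rule that looks only at covariates and groups has efficiency bounded away from zero. On the other hand, the loss is always less than logarithmic, whatever the number of groups and the range of the variances. We give the corresponding law for any number of nested or crossed factors. We also show that $D$- and $A$-optimality, which agree for orthogonal arrays, have very different prices in high dimension, and that a pilot stage removes the divergence for one factor.

The proofs borrow three tools. The averaging step is that of Braess and Dette (2007), and similar grids appear in simultaneous optimization (Goel and Meyerson, 2006; Gupta et al., 2023). Our weighted information matrix is a version of the concave relaxations of Liu et al.\ (2016) and P\'azman et al.\ (2022). Our rounding uses the matrix partial coloring theorem of Reis and Rothvoss (2020), in the deterministic form of Lau et al.\ (2024). The new ingredients are a decomposition of the information in nested models, a rounding that is valid for all variance components at once, and the matching lower bounds.

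Section \ref{sec2} sets up the model and defines the price, and Section \ref{sec3} states its worst-case values. Section \ref{sec4} develops the subsampling methods. Section \ref{sec5} constructs the data sets that prove the lower bounds, and Section \ref{sec6} concludes. The remaining proofs are in the Appendix.

\section{The framework}\label{sec2}

The full data consist of units $j=1,\ldots,N$ with covariates $\x_j\in\mathbb{R}^p$, and $\X=(\x_1,\ldots,\x_N)^T$ has rank $p$. A factor is a partition of the units into groups. We have $h$ factors $\G_1,\ldots,\G_h$, and $g_\ell(j)$ is the group of $\G_\ell$ that contains $j$. Groups of different factors are regarded as distinct. The model is
\begin{equation}\label{model}
y_j=\x_j^T\bb+\sum_{\ell=1}^h a_{g_\ell(j)}+e_j ,
\end{equation}
where the random terms are uncorrelated with mean zero, $\mathrm{Var}(e_j)=\sigma^2$, and $\mathrm{Var}(a_g)=\theta_\ell\sigma^2$ for $g\in\G_\ell$. The factors are \emph{nested} if each group of $\G_\ell$ lies within a group of $\G_{\ell+1}$. Zhu et al.\ (2024) consider $h=1$. It is convenient to let $\G_0$ be the partition into single units and to put $\theta_0=1$.

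Let $\A_\ell$ be the $0$--$1$ matrix indicating the pairs of units in the same group of $\G_\ell$, and let $\V_\theta=\I+\sum_{\ell=1}^h\theta_\ell\A_\ell$. For a subdata set $S\subseteq\{1,\ldots,N\}$, the generalized least squares (GLS) estimator has covariance $\sigma^2\M_\theta(S)^{-1}$, where
\[
\M_\theta(S)=\X_S^T(\V_{\theta,S})^{-1}\X_S
\]
and the subscript $S$ denotes restriction to $S$. A \emph{criterion} is a continuous, concave, positively homogeneous function $\phi\geqslant0$ on positive semidefinite matrices that is increasing in the Loewner order $\preceq$ and positive on nonsingular matrices. The main examples are $\phi_D(\M)=|\M|^{1/p}$, $\phi_A(\M)=p/\tr(\M^{-1})$ and $\phi_E(\M)=\lambda_{\min}(\M)$.

Fix a subdata size $n\geqslant p$ and write $m=n/p$. If $\theta$ were known, we could attain $\OPT(\theta)=\max_{|O|\leqslant n}\phi\{\M_\theta(O)\}$. The price of a set $S$ over a range $\Theta$ is
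\begin{equation}\label{price}
\rho(S)=\sup_{\theta\in\Theta}\frac{\OPT(\theta)}{\phi\{\M_\theta(S)\}} ,
\end{equation}
and the price of a data set is $\min_{|S|\leqslant n}\rho(S)$. Unless stated otherwise, $\Theta=[0,\infty)^h$. We write $P_h^\phi(n,p)$ for the supremum of the price over all data sets with $h$ nested factors. No restriction is placed on $N$, the covariates, or the number and sizes of the groups.

Throughout, $h$ is fixed, and $c$ and $C$ denote positive constants that depend only on $h$ and may change from line to line.

\section{The price of unknown variance components}\label{sec3}

The following theorem is our main result. Let
\[
\Lambda_h(m)=\left(\frac{\log m}{h\log\log m}\right)^h .
\]

\begin{theorem}\label{th1}
(i) As $m=n/p\to\infty$, uniformly in $p$,
\[
P_h^{\phi_D}(n,p)=(1+o(1))\,\frac{\Lambda_h(m)}{h!}.
\]
(ii) If $p$ is fixed, the same formula holds for $\phi_A$ and $\phi_E$, and its right side is an upper bound for every criterion.

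The upper bounds are attained by Algorithm \ref{alg1}. The lower bounds hold even when all variance ratios are known to be at most $1/\log\log m$.
\end{theorem}

The form of the answer has a simple explanation. Giving a design a share $1/Q$ of the budget loses a factor $Q$ of information. However, the thinned design has smaller groups, so it tolerates variance ratios $Q$ times larger at no further loss. About $L=\log m/\log Q$ designs per factor thus cover the ratios between $1/m$ and $1$. Only the $L^h/h!$ decreasing configurations turn out to matter, and balancing $Q$ against $L^h/h!$ gives the formula. The factor $h!$ is a benefit of nesting, as the next theorem shows.

\begin{theorem}\label{th2}
Let $\phi=\phi_D$ and allow arbitrary, possibly crossed, factors.
(i) For $\Theta=[0,1]^h$, the supremum of the price over all data sets is $(1+o(1))\Lambda_h(m)$ as $m\to\infty$, uniformly in $p$.
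(ii) For $\Theta=[0,\infty)^2$, the supremum is infinite when $p=1$ and $n\geqslant4$ is even.
\end{theorem}

Theorem \ref{th1}(i) involves the dimension only through $m$. The $A$-criterion behaves differently.

\begin{theorem}\label{th3}
Let $h=1$ and $n\geqslant Cp$. Then
\[
c\left(p+\frac{\log n}{\log\log n}\right)\leqslant P_1^{\phi_A}(n,p)\leqslant C\left(p+\frac{\log n}{\log\log n}\right).
\]
The upper bound holds for every criterion.
\end{theorem}

\section{Variance-free subsampling}\label{sec4}

We first work with weights in place of subsets. For a vector $w$ indexed by units, write $w(g)=\sum_{j\in g}w_j$. Let $\W=\{w\in[0,1]^N:|w|\leqslant n\}$, where $|w|=\sum_jw_j$. For $w\in[0,1]^N$ and $\tau\in[0,\infty]^h$, define the matrix $\M_\tau(w)$ by
\begin{equation}\label{var}
\bb^T\M_\tau(w)\bb=\min_u\bigg\{\sum_jw_j\Big(\x_j^T\bb-\sum_{\ell=1}^hu_{g_\ell(j)}\Big)^2+\sum_{\ell=1}^h\sum_{g\in\G_\ell}\frac{u_g^2}{\tau_\ell}\bigg\}.
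\end{equation}
If $\tau_\ell=0$, the corresponding $u_g$ are set to zero. If $\tau_\ell=\infty$, they are not penalized, so factor $\ell$ has fixed effects. We identify a set with its indicator vector.

\begin{lemma}\label{lem1}
(i) For finite $\tau$ and a set $S$, definition \eqref{var} agrees with that of Section \ref{sec2}.
(ii) $\M_\tau(w)$ is increasing and concave in $w$, and decreasing in $\tau$.
(iii) If $b\geqslant1$ and $\tau'\leqslant b\tau$, then $\M_{\tau'}(w/b)\succeq\M_\tau(w)/b$.
\end{lemma}

Part (iii) is the thinning effect described above. Next we reduce arbitrary ratios to decreasing ones. For $0\leqslant r\leqslant h$, put $s_r=\max_{0\leqslant k\leqslant r}\theta_k$ and define $\theta^{(r)}$ by
\[
\theta^{(r)}_\ell=s_r^{-1}\max_{\ell\leqslant k\leqslant r}\theta_k\quad(1\leqslant\ell\leqslant r),\qquad \theta^{(r)}_\ell=\infty\quad(\ell>r).
\]
Thus $1\geqslant\theta^{(r)}_1\geqslant\cdots\geqslant\theta^{(r)}_r$. Let $\mathcal{M}_\theta(w)=\sum_{r=0}^hs_r^{-1}\M_{\theta^{(r)}}(w)$.

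\begin{lemma}\label{lem2}
For nested factors, every set $S$ and every $\theta\in[0,\infty)^h$,
\[
s_r^{-1}\M_{\theta^{(r)}}(S)\preceq\M_\theta(S)\preceq(h+1)\,\mathcal{M}_\theta(S),\qquad r=0,\ldots,h .
\]
\end{lemma}

To combine designs for the terms of this sum, we need a comparison that is additive. For positive semidefinite matrices, let $\kappa(\mathbf H,\mathbf G)=\lim_{\delta\downarrow0}\tr\{(\mathbf H+\delta\I)^{-1}\mathbf G\}$. This is linear and increasing in $\mathbf G$, and decreasing and homogeneous of degree $-1$ in $\mathbf H$. If $\kappa=\kappa(\mathbf H,\mathbf G)$ is finite, then
\begin{equation}\label{amgm}
\mathbf G\preceq\kappa\mathbf H,\qquad \phi_D(\mathbf G)\leqslant(\kappa/p)\,\phi_D(\mathbf H),
\end{equation}
the latter by the arithmetic--geometric mean inequality. The next lemma is the argument of Kiefer and Wolfowitz (1960) applied to \eqref{var}.

\begin{lemma}\label{lem3}
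For each $\tau\in[0,\infty]^h$, let $w_\tau\in\W$ maximize the determinant of $\M_\tau(w)$ restricted to the range of $\M_\tau(\mathbf 1)$. Then $\kappa\{\M_\tau(w_\tau),\M_\tau(w)\}\leqslant p$ for all $w\in\W$.
\end{lemma}

It remains to turn weights into a subset. This can be done without reference to the variance components.

\begin{theorem}\label{th4}
Given $w\in[0,1]^N$, the following sets can be computed deterministically in polynomial time.

(i) For arbitrary factors, $0<\epsilon\leqslant1/2$ and $B\geqslant1$, a set with $|S|\leqslant|w|+C\epsilon^{-2}(p+|w|/B)$ and
\[
\M_\tau(S)\succeq\frac{1-\epsilon}{1+3B\sum_\ell\tau_\ell}\,\M_\tau(w)\quad\text{for all }\tau\in[0,\infty)^h .
\]

(ii) For nested factors, a set with $|S|\leqslant C(|w|+p)$ and $\M_\tau(S)\succeq c\,\M_\tau(w)$ for all $\tau\in[0,1]^r\times\{\infty\}^{h-r}$ and all $0\leqslant r\leqslant h$.
\end{theorem}

We now describe the method for nested factors and large $m$. Put
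\[
Q=\frac{(\log m)^h}{(\log\log m)^{h+1}},\qquad L=\Big\lceil\frac{\log m}{\log Q}\Big\rceil+1,\qquad \epsilon=\frac1{\log\log m}.
\]
A \emph{corner} is a vector $\tau=(Q^{-t_1},\ldots,Q^{-t_r},\infty,\ldots,\infty)$ with $0\leqslant r\leqslant h$ and integers $1\leqslant t_1\leqslant\cdots\leqslant t_r\leqslant L$. It is a \emph{main} corner if $r=h$ and $2\leqslant t_1<\cdots<t_h$, and a \emph{boundary} corner otherwise. The numbers of main and boundary corners are
\begin{equation}\label{count}
T=\binom{L-1}{h}\sim\frac{\Lambda_h(m)}{h!},\qquad T'=O(L^{h-1}).
\end{equation}
In particular, $Q=o(T)$ and $T'/Q=o(\epsilon)$.

\begin{algorithm}[ht]
\caption{Variance-free subsampling}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Covariates $\X$, nested factors, subdata size $n$, criterion $\phi$
\ENSURE A subdata set $S$
\STATE For each main corner $\tau$, find $v_\tau\in\W$ maximizing $\phi\{\M_\tau(w)\}$.
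\STATE For each boundary corner $\tau$, find the weights $w_\tau$ of Lemma \ref{lem3}.
\STATE Apply Theorem \ref{th4}(i), with $B=\epsilon^{-4}$, to $(1-\epsilon)T^{-1}\sum_{\text{main}}v_\tau$ to obtain $S_1$.
\STATE Apply Theorem \ref{th4}(ii) to $Q^{-1}\sum_{\text{boundary}}w_\tau$ to obtain $S_2$.
\STATE Return $S=S_1\cup S_2$, adding arbitrary units if it has fewer than $n$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm solves polylogarithmically many concave programs and rounds twice. It is slower than GOSS, and is intended for settings in which responses, or repeated model fits, are the main expense.
\end{remark}

Algorithm \ref{alg1} is tuned to the worst case. On a given data set the price may be much smaller, and it can be attained up to a constant.

\begin{theorem}\label{th5}
Let the factors be nested, $n\geqslant Cp$, $\Theta$ a finite set, and $\phi$ any criterion. Let $w^*$ maximize the concave function
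\[
e(w)=\min_{\theta\in\Theta}\frac{\phi\{\mathcal{M}_\theta(w)\}}{\max_{w'\in\W}\phi\{\mathcal{M}_\theta(w')\}}
\]
over $\W$. Applying Theorem \ref{th4}(ii) to $cw^*$ gives a set $S$ with $|S|\leqslant n$ and $\rho(S)\leqslant C\min_{|O|\leqslant n}\rho(O)$.
\end{theorem}

\begin{remark}
For $\Gamma\geqslant1$, a box $[0,\Gamma]^h$ can be replaced by the finite grid whose coordinates are $\Gamma2^{-k}\geqslant1/(2n)$, $k=0,1,\ldots$. By Lemma \ref{lem1} and Lemma \ref{lemS2} in the Appendix, this changes $\rho$ by at most a constant factor.
\end{remark}

Finally, we allow some responses to be observed first. The difficulty is that an arbitrary data set may not permit a good estimate of $\theta$. For example, the fixed effects may absorb the means of all large groups. The proof shows that the part of the covariance that cannot be learned does little harm.

\begin{theorem}\label{th6}
Let $h=1$, $\phi=\phi_D$ and $n\geqslant Cp$, and let the random terms in \eqref{model} be jointly normal. There is a two-stage rule that selects a set $S$ of at most $n$ units, pilot included, such that for every data set and all $\bb$, $\sigma^2$ and $\theta$,
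\[
\mathrm{E}\left[\frac{\OPT(\theta)}{\phi_D\{\M_\theta(S)\}}\right]\leqslant C .
\]
\end{theorem}

The rule uses the pilot only through error contrasts. These are independent of the GLS estimator on any fixed superset of the pilot. Therefore $\sigma^2\M_\theta(S)^{-1}$ is still the covariance of that estimator, conditionally on the contrasts.

\begin{remark}\label{rem3}
The price can diverge only if there are many groups. If arbitrary factors have $R$ groups in total and $n\geqslant C(p+R)$, the price under $\phi_D$ is at most $4+5R/p$; see the proof after Lemma \ref{lemS3}. This covers the fixed-$R$ setting of Zhu et al.\ (2024) with no condition on the covariates.
\end{remark}

\section{Least favorable data}\label{sec5}

\subsection{Lower bounds in Theorems \ref{th1} and \ref{th2}(i)}

In this subsection, let
\[
K=\log\log m,\qquad Q=\lceil(\log m)^hK^{h+2}\rceil,\qquad L=\lfloor\log m/\log Q\rfloor-1 .
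\]
Let $m'$ be the largest multiple of $2Q^L$ not exceeding $m$. Then $m'\sim m$, because $Q^L\leqslant m/Q$. A \emph{type} is a vector $t\in\{0,\ldots,L\}^h$, and $|t|=\sum_\ell t_\ell$. For Theorem \ref{th1} we use only types with $t_1\leqslant\cdots\leqslant t_h$, and for Theorem \ref{th2} we use all types. The number $T$ of types is asymptotic to $\Lambda_h(m)/h!$ and $\Lambda_h(m)$, respectively, and $T\leqslant(\log m)^h$.

For each type $t$ and each $i\leqslant p$, create a block of $m'$ units. Factor $\ell$ divides the block into consecutive groups of size $Q^{t_\ell}$, so increasing types give nested factors. The first half of the block has covariate vector $K^{|t|/2}\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector, and the second half has its negative. Different blocks are uncorrelated, and all information matrices are diagonal. Within a block, the covariate is an eigenvector of $\V_\theta$, so the whole block has information
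\begin{equation}\label{block}
\frac{K^{|t|}m'}{1+\sum_\ell\theta_\ell Q^{t_\ell}}\,\mathbf e_i\mathbf e_i^T .
\end{equation}

Define $\theta^t$ by $\theta^t_\ell=K^{-1}Q^{-t_\ell}$. Selecting all $p$ blocks of type $t$ gives $\OPT(\theta^t)\geqslant K^{|t|}m'/(1+h/K)$ for each of $\phi_D$, $\phi_A$ and $\phi_E$.

Now let $|S|\leqslant n$, and suppose that $S$ has $n_s$ units in blocks of type $s$. For $s\leqslant t$ we bound their information using $\V_\theta\succeq\I$. For other $s$ we use \eqref{block} and $d(s,t)=\max_\ell(s_\ell-t_\ell)\geqslant1$. Each of the three criteria is at most $\tr(\M)/p$, so
\[
\frac{\phi\{\M_{\theta^t}(S)\}}{K^{|t|}m'}\leqslant\sum_{s\leqslant t}K^{|s|-|t|}\frac{n_s}{pm'}+K\sum_{s\not\leqslant t}K^{|s|-|t|}Q^{-d(s,t)} .
\]
Put $\gamma=(1-1/K)^{-h}$. Summed over $t$, the first term is at most $\gamma m/m'$. The sum of $K^{|s|-|t|}$ over all $s$ with $d(s,t)\leqslant d$ is at most $\gamma K^{hd}$. Hence the second term, summed over $t$, is at most
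\[
\gamma TK\sum_{d\geqslant1}(K^h/Q)^d\leqslant2\gamma/K .
\]
The efficiencies of $S$ at the $T$ points $\theta^t$ therefore add up to at most $1+o(1)$. One of them is at most $(1+o(1))/T$, which proves the lower bounds.

Because the bound is on a sum, it also applies to the expected efficiency of a randomized rule. It remains true for the slopes if an intercept is added. Indeed, an intercept can only reduce the slope information of $S$, and by the sign symmetry it leaves \eqref{block} unchanged.

\subsection{Lower bound in Theorem \ref{th3}}

For each $i\leqslant p$, create one group of $2n$ units with covariates $\pm K^{-i/2}\mathbf e_i$, half of each sign. Also create $n$ single-unit groups with covariate $K^{i/2}\mathbf e_i$. Here $K$ is large. Let $1+\theta=K^{2k}$ with $1\leqslant k\leqslant p$. If $n_i$ units are selected for coordinate $i$, the $i$th diagonal entry of $\M_\theta$ is at most
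\[
n_i\max(K^{-i},K^{i-2k})=n_iK^{|i-k|-k},
\]
and equality is attainable for even $n_i$. Taking $n_i=2$ for $i\ne k$ gives a set with $\tr(\M_\theta^{-1})\leqslant K^k\{1/(n-2p)+p/K\}$.

Any fixed $S$ has $n_k\leqslant n/p$ for some $k$, and then $\tr\{\M_\theta(S)^{-1}\}\geqslant K^kp/n$. Letting $K\to\infty$ gives $P_1^{\phi_A}\geqslant p(n-2p)/n\geqslant p/2$. This suffices when $p>\sqrt n$. When $p\leqslant\sqrt n$, the previous subsection also gives $P_1^{\phi_A}\geqslant c\log n/\log\log n$.

\subsection{Proof of Theorem \ref{th2}(ii)}

View the groups of the two factors as the vertices of a bipartite graph, and the units as its edges. Take a cycle of $n$ edges with covariates alternately $1$ and $-1$, and one isolated edge with covariate $K$. The cycle has information $n$ for every $\theta$, since its covariates sum to zero in every group.

A set of at most $n$ units that contains the isolated edge is a forest. On a forest $\A_1+\A_2$ is nonsingular, so the information tends to zero as $\theta_1=\theta_2\to\infty$. A set without the isolated edge has efficiency at most $n/K^2$ at $\theta=0$. Since $K$ is arbitrary, the price is unbounded.

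\section{Concluding remarks}\label{sec6}

We have determined the worst-case cost of selecting subdata without knowing the variance components. The exact variance-free optimality of group-orthogonal subdata does not extend to arbitrary data, even up to a constant. What does extend is an efficiency of $(1-o(1))h!/\Lambda_h(m)$, valid for all nested data and all variance components.

Several questions remain. First, our results concern the GLS information matrix, so they do not include the additional error from estimating $\theta$ in the final analysis. Second, Theorem \ref{th6} treats one factor, and we do not know whether a bounded number of stages gives a bounded price for several. Third, we have not optimized constants or lower-order terms, and faster implementations and a numerical study would be needed for routine use.

\appendix
\section{Technical proofs}

\pf{Proof of Lemma \ref{lem1}}
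Part (i) is the Woodbury identity. The expression in braces in \eqref{var} is affine and increasing in $w$, and decreasing in $\tau$, which gives (ii). Replacing $(w,\tau)$ by $(w/b,b\tau)$ divides it by $b$, which together with (ii) gives (iii).

\medskip
We also need a dual form of \eqref{var}. For a real vector $f$ indexed by units, let $E_\ell(f)=\sum_{g\in\G_\ell}f(g)^2$ and $q_\tau(f)=E_0(f)+\sum_{\ell=1}^h\tau_\ell E_\ell(f)$, with $\infty\cdot0=0$. If $f$ is supported on $S$, then
\begin{equation}\label{dual}
2f^T\X\bb-b\,q_\tau(f)\leqslant b^{-1}\bb^T\M_\tau(S)\bb\qquad(b>0).
\end{equation}
To see this, write $f^T\X\bb=\sum_jf_j(\x_j^T\bb-\sum_\ell u_{g_\ell(j)})+\sum_gf(g)u_g$ at the minimizer of \eqref{var}, and bound each product by a sum of two squares. For finite $\tau$ and $b=1$, equality holds at $f=\V_{\tau,S}^{-1}\X_S\bb$.

\pf{Proof of Lemma \ref{lem2}}
The first inequality follows from Lemma \ref{lem1}, because $s_r\geqslant1$ and $\theta\leqslant s_r\theta^{(r)}$.

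For the second, let $f$ be supported on $S$. Form the tree whose vertices are the groups of $\G_0,\ldots,\G_h$, with a root added above $\G_h$. Send the flow $f(g)$ upward along the edge above each $g$. Flow is conserved except at the leaves and the root. It therefore decomposes into weighted paths, each joining two leaves or a leaf and the root, and each following the direction of the flow on all its edges. Let $f_r$ be the part of $f$ carried by the paths whose highest edge lies above a group of $\G_r$. Then $f=\sum_{r=0}^hf_r$, each $f_r$ is supported on $S$, and the following hold.

(a) Each $f_r(g)$ is zero or has the sign of $f(g)$. Hence $\sum_rq_\theta(f_r)\leqslant q_\theta(f)$.

(b) $E_\ell(f_r)=0$ for $\ell>r$.

(c) $E_0(f_r)\leqslant\cdots\leqslant E_r(f_r)$. Indeed, let $g\in\G_\ell$ with $\ell<r$, and let $g'$ be its parent. A path of $f_r$ that uses the edge above $g$ also uses the edge above $g'$, in the same direction. Thus $|f_r(g')|$ is the sum of $|f_r(g)|$ over the children of $g'$.

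By (b) and (c),
\[
s_rq_{\theta^{(r)}}(f_r)=\sum_{\ell=0}^r\Big(\max_{\ell\leqslant k\leqslant r}\theta_k\Big)E_\ell(f_r)\leqslant\sum_{\ell=0}^r\max_{\ell\leqslant k\leqslant r}\theta_kE_k(f_r)\leqslant(h+1)q_\theta(f_r).
\]
Combining this with (a) and \eqref{dual} gives
\[
2f^T\X\bb-q_\theta(f)\leqslant\sum_r\Big\{2f_r^T\X\bb-\frac{s_r}{h+1}q_{\theta^{(r)}}(f_r)\Big\}\leqslant(h+1)\bb^T\mathcal{M}_\theta(S)\bb .
\]
Maximizing over $f$ completes the proof.

\pf{Proof of Lemma \ref{lem3}}
The range $U$ of $\M_\tau(\mathbf 1)$ contains that of every $\M_\tau(w)$. By Lemma \ref{lem1}(iii), constant positive weights give a matrix that is nonsingular on $U$. The maximum exists because \eqref{var} is upper semicontinuous in $w$. Restrict all matrices to $U$. By concavity and optimality, $|(1-t)\M_\tau(w_\tau)+t\M_\tau(w)|\leqslant|\M_\tau(w_\tau)|$ for $0\leqslant t\leqslant1$. Differentiating at $t=0$ gives $\tr\{\M_\tau(w_\tau)^{-1}\M_\tau(w)\}\leqslant\dim U\leqslant p$.

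\medskip
The proof of Theorem \ref{th4} uses Theorem 1.1 of Lau et al.\ (2024) in the following form. \emph{There is an absolute constant $c_0>0$ with this property. Let $\mathbf B_1,\ldots,\mathbf B_k$ be positive semidefinite $d\times d$ matrices with $\sum_j\mathbf B_j\preceq\I$, and let $H\subseteq\mathbb{R}^k$ be a subspace of dimension at least $4k/5$. Then a deterministic polynomial-time algorithm finds $z\in H\cap[-1,1]^k$ with $\|\sum_jz_j\mathbf B_j\|\leqslant16\sqrt{d/k}$ and with at least $c_0k$ coordinates equal to $\pm1$.} We iterate it in the usual way, keeping all weights at most one.

\begin{slemma}\label{lemS1}
Let $\mathbf v_j\in\mathbb{R}^d$, $w\in[0,1]^N$ and $0<\epsilon\leqslant1/2$. One can compute $\eta\in[0,1]^N$, vanishing wherever $w$ does and having at most $|w|+Cd/\epsilon^2$ nonzero entries, such that
\[
(1-\epsilon)\sum_jw_j\mathbf v_j\mathbf v_j^T\preceq\sum_j\eta_j\mathbf v_j\mathbf v_j^T\preceq(1+\epsilon)\sum_jw_j\mathbf v_j\mathbf v_j^T .
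\]
\end{slemma}

\pf{Proof}
After a change of coordinates on the span, we may assume $\sum_jw_j\mathbf v_j\mathbf v_j^T=\I$. Start from $\eta=w$, and let $k$ be the current number of entries of $\eta$ in $(0,1)$. While $k>Cd/\epsilon^2$, put $\alpha_j=\min(\eta_j,1-\eta_j)$. Apply the cited theorem to the $k$ nonzero weights, with $\mathbf B_j=\alpha_j\mathbf v_j\mathbf v_j^T/2$ and $H=\{z:\sum_j\alpha_jz_j=0\}$. Its hypothesis holds as long as the accumulated error is at most one.

For one choice of a common sign, the update $\eta_j\leftarrow\eta_j\pm\alpha_jz_j$ makes at least $c_0k/2$ further entries equal to $0$ or $1$. It preserves $|\eta|$ and changes $\sum_j\eta_j\mathbf v_j\mathbf v_j^T$ by at most $32\sqrt{d/k}$ in norm. Since $k$ decreases geometrically, these changes add up to at most $\epsilon$ when $C$ is large. At the end, at most $|w|$ entries equal one and at most $Cd/\epsilon^2$ are fractional.

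\pf{Proof of Theorem \ref{th4}}
(i) Call a group \emph{heavy} if $w(g)>B$ and \emph{light} otherwise. For each factor, pack the light groups into bins, closing a bin once its weight exceeds $B$. Every bin has weight at most $2B$, and each factor has at most $1+|w|/B$ heavy groups and bins. Let $\mathbf v_j$ consist of $\x_j$ and the indicators of all heavy groups and bins. Apply Lemma \ref{lemS1}, and let $S$ be the support of $\eta$. Then $|S|$ is as claimed. The diagonal entries for the bins show that $\eta(g)\leqslant3B$ for every light group.

Fix $\bb$ and $u$. Write the $j$th residual in \eqref{var} as $b_j-d_j$, where $d_j$ is the sum of the effects $u_g$ of the light groups containing $j$. Split the penalty as $\Pi_{\rm heavy}+\Pi_{\rm light}$, and put $\gamma=3B\sum_\ell\tau_\ell$. By the Cauchy--Schwarz inequality, $\sum_j\eta_jd_j^2\leqslant\gamma\Pi_{\rm light}$. If $\gamma>0$, then $b^2\leqslant(1+\gamma)\{(b-d)^2+d^2/\gamma\}$, and so
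\[
\sum_j\eta_j(b_j-d_j)^2+\Pi_{\rm light}\geqslant\frac1{1+\gamma}\sum_j\eta_jb_j^2\geqslant\frac{1-\epsilon}{1+\gamma}\sum_jw_jb_j^2 .
\]
The last step holds because $b_j$ is a linear function of $\mathbf v_j$. For $\gamma=0$ the same bound holds with $d_j=0$. Add $\Pi_{\rm heavy}$, and note that $\sum_jw_jb_j^2+\Pi_{\rm heavy}\geqslant\bb^T\M_\tau(w)\bb$. Minimizing over $u$ and using $\M_\tau(S)\succeq\M_\tau(\eta)$ proves (i).

The argument also allows $\tau_\ell=\infty$, with that term omitted from $\gamma$, provided that every group of $\G_\ell$ with positive weight is heavy.

(ii) We build one set for each $r$ and take the union. For $r=h$, use (i) with $B=1$ and $\epsilon=1/2$. For $r<h$, the minimization \eqref{var} splits over the groups $G\in\G_{r+1}$, because their unpenalized effects absorb those of higher levels. Hence $\M_\tau(w)=\M_\tau(w')+\M_\tau(w'')$, where $w'$ is the part of $w$ on the groups $G$ with $w(G)>1$ and $w''=w-w'$. The extension of (i) just noted gives a set $S'$ of size at most $C(|w|+p)$ with $\M_\tau(S')\succeq c\,\M_\tau(w')$.

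For $w''$, choose a reference unit $j_G$ in each remaining $G$, and put $\mathbf z_j=\x_j-\x_{j_G}$ for $j\in G$. Taking $u_G=\x_{j_G}^T\bb$ and all other effects zero shows that $\M_\tau(w'')\preceq\sum_jw''_j\mathbf z_j\mathbf z_j^T$. Pack these groups into bins as above, with $B=1$. Apply Lemma \ref{lemS1} with $\epsilon=1/2$ to the weights $w''$ and the vectors formed by $\mathbf z_j$ and the bin indicators. Then $\eta(G)\leqslant3$.

Let $S''$ be the support of $\eta$ together with the reference units of the groups that it meets. Its size is at most $C(|w|+p)$. For $j\in S''\cap G$, the contrast $f$ between units $j$ and $j_G$ has $q_\tau(f)\leqslant2(r+1)\leqslant2h$. Applying \eqref{dual} to multiples of $f$ gives $\mathbf z_j\mathbf z_j^T\preceq2h\,\M_\tau(S''\cap G)$. Therefore
\[
\M_\tau(w'')\preceq2\sum_j\eta_j\mathbf z_j\mathbf z_j^T\preceq12h\,\M_\tau(S'').
\]
Finally, $\M_\tau(S'\cup S'')\succeq\{\M_\tau(S')+\M_\tau(S'')\}/2$, which completes the proof.

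\medskip
The next lemma shows that very small ratios can be raised at little cost.

\begin{slemma}\label{lemS2}
Let $|O|\leqslant n$ and $0\leqslant\theta'_\ell-\theta_\ell\leqslant\mu$ for all $\ell$. For nested factors, it is enough that $0\leqslant\theta'_\ell-\theta_\ell\leqslant\mu\max_{0\leqslant k<\ell}\theta_k$. Then
\[
\M_\theta(O)\preceq(1+h\mu n)\M_{\theta'}(O),\qquad \phi_D\{\M_\theta(O)\}\leqslant(1+h\mu m)\,\phi_D\{\M_{\theta'}(O)\}.
\]
\end{slemma}

\pf{Proof}
Restrict all matrices to $O$, and put $\V=\V_\theta$ and $\mathbf D=\V_{\theta'}-\V$. Let $\mathbf Z_k$ be the incidence matrix of $\G_k$, so that $\theta_k\mathbf Z_k^T\V^{-1}\mathbf Z_k\preceq\I$. Suppose that $g\in\G_\ell$ is a union of groups of $\G_k$, as is always the case for $k=0$. Then $\theta_k\mathbf 1_g^T\V^{-1}\mathbf 1_g$ is at most the number of these groups that meet $O$. Summing over $g$ gives $\theta_k\tr(\V^{-1}\A_\ell)\leqslant n$, and hence $\tr(\V^{-1}\mathbf D)\leqslant h\mu n$. Thus $\V_{\theta'}\preceq(1+h\mu n)\V$, which gives the first claim.

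For the second, we may assume that $\M=\M_\theta(O)$ is nonsingular. By the Gauss--Markov theorem under $\theta'$,
\[
\M_{\theta'}(O)^{-1}\preceq\M^{-1}+\M^{-1}\X^T\V^{-1}\mathbf D\V^{-1}\X\M^{-1}.
\]
Since $\V^{-1}\X\M^{-1}\X^T\V^{-1}\preceq\V^{-1}$, we obtain $\tr\{\M_{\theta'}(O)^{-1}\M\}\leqslant p+h\mu n$. Now use \eqref{amgm}.

\pf{Proof of the upper bounds in Theorem \ref{th1}}
We use the notation of Algorithm \ref{alg1}. For large $m$ we have $T'\leqslant Q\leqslant T$, so both weight vectors lie in $[0,1]^N$. By Theorem \ref{th4} and \eqref{count}, $|S_1|\leqslant(1-\epsilon)n+O(\epsilon^2n)$ and $|S_2|=o(\epsilon n)$. Thus $|S|\leqslant n$.

Fix $\theta$ and put $\mu=Q^{-L}\leqslant1/(Qm)$. Replace each $\theta_\ell$ by $\max(\theta_\ell,\mu s_{\ell-1})$, which leaves every $s_r$ unchanged. This can only decrease $\M_\theta(S)$. By Lemma \ref{lemS2}, it decreases $\OPT(\theta)$ by a factor of at most $1+h/Q$ in case (i), and at most $1+hp/Q$ in case (ii). We may therefore assume that $\theta_r\geqslant\mu s_r$ for all $r$.

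The finite coordinates of $\theta^{(r)}$ now form a nonincreasing sequence in $[Q^{-L},1]$. Taking $t_\ell=\max\{1,\lceil-\log_Q\theta^{(r)}_\ell\rceil\}$ defines a corner $\tau^r$ with
\[
\tau^r\leqslant\theta^{(r)}\leqslant Q\tau^r .
\]
Let $O$ attain $\OPT(\theta)$. There are two cases.

Suppose first that $\tau=\tau^h$ is a main corner. Then $1>1/Q\geqslant\theta^{(h)}_1>\cdots>\theta^{(h)}_h$. Strict decrease means that each maximum $\max_{k\geqslant\ell}\theta_k$, $0\leqslant\ell\leqslant h$, is attained at $k=\ell$. Hence $\theta^{(h)}=\theta$ and $B\sum_{\ell\geqslant1}\theta_\ell\leqslant hB/Q=o(1)$. Theorem \ref{th4}(i) and Lemma \ref{lem1}, with $\theta\leqslant T\tau$, give
\[
\M_\theta(S)\succeq(1-o(1))\M_\theta(v_\tau/T)\succeq(1-o(1))T^{-1}\M_\tau(v_\tau).
\]
Also $\phi\{\M_\tau(v_\tau)\}\geqslant\phi\{\M_\tau(O)\}\geqslant\OPT(\theta)$. The ratio in \eqref{price} is thus at most $(1+o(1))T$.

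Otherwise, all of $\tau^0,\ldots,\tau^h$ are boundary corners. Theorem \ref{th4}(ii) and Lemma \ref{lem1} give
\[
\M_{\theta^{(r)}}(S)\succeq c\,\M_{\theta^{(r)}}(w_{\tau^r}/Q)\succeq(c/Q)\,\M_{\tau^r}(w_{\tau^r}),\qquad \M_{\theta^{(r)}}(O)\preceq\M_{\tau^r}(O).
\]
By Lemmas \ref{lem2} and \ref{lem3},
\begin{equation}\label{bd}
\kappa\{\M_\theta(S),\M_\theta(O)\}\leqslant(h+1)\sum_{r=0}^h\kappa\{\M_{\theta^{(r)}}(S),\M_{\theta^{(r)}}(O)\}\leqslant CQp .
\end{equation}
By \eqref{amgm}, the ratio in \eqref{price} is at most $CQ$ for $\phi_D$, and at most $CQp$ for any criterion. The first bound is $o(T)$, and so is the second when $p$ is fixed. All estimates are uniform in $\theta$ and the data, so \eqref{count} completes the proof.

\pf{Proof of the upper bound in Theorem \ref{th2}(i)}
Use the corners $(Q^{-t_1},\ldots,Q^{-t_h})$ with $t\in\{1,\ldots,L\}^h$, and call a corner main if all $t_\ell\geqslant2$. Now $T=(L-1)^h\sim\Lambda_h(m)$ and $T'=O(L^{h-1})$. In Step 4, use Theorem \ref{th4}(i) with $B=1$ and $\epsilon=1/2$. The size bound is unchanged. By Lemma \ref{lemS2}, we may assume that all $\theta_\ell\geqslant Q^{-L}$, so that $\tau\leqslant\theta\leqslant Q\tau$ for some corner $\tau$. A main corner gives a ratio of at most $(1+o(1))T$, as above. For a boundary corner, $\M_\theta(S)\succeq(c/Q)\M_\tau(w_\tau)$, so the ratio is at most $CQ=o(T)$.

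\pf{Proof of the upper bound in Theorem \ref{th3}}
Let $T$ be the least integer with $T^T\geqslant n$, so that $T\leqslant C\log n/\log\log n$. For $t=1,\ldots,T$, let $v_t\in\W$ be $\phi$-optimal at the ratio $T^{-t}$. Let $w_1$ and $w_\infty$ be as in Lemma \ref{lem3}. Apply Theorem \ref{th4}(ii) to $c(T^{-1}\sum_tv_t+w_1+w_\infty)$, with $c$ small enough that $|S|\leqslant n$.

If $\theta\leqslant1$, Lemma \ref{lemS2} lets us assume $\theta\geqslant1/n$ at the cost of a factor of two. Then $T^{-t}\leqslant\theta\leqslant T^{1-t}$ for some $t$, and Lemma \ref{lem1} gives $\phi\{\M_\theta(S)\}\geqslant c\,\OPT(\theta)/T$.

If $\theta>1$, then $\theta^{(0)}=\infty$ and $\theta^{(1)}=1$. As in \eqref{bd}, we obtain
\begin{equation}\label{large}
\kappa\{\M_\theta(S),\M_\theta(O)\}\leqslant Cp\qquad\text{for all }|O|\leqslant n.
\end{equation}
Hence $\M_\theta(O)\preceq Cp\,\M_\theta(S)$, which completes the proof.

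\pf{Proof of Theorem \ref{th5}}
For any $w\in\W$, rounding a small constant multiple of $w$ gives $|S|\leqslant n$. Theorem \ref{th4}(ii) and the first inequality of Lemma \ref{lem2} show that $\M_\theta(S)\succeq c\,\mathcal{M}_\theta(w)$ for all $\theta$. Conversely, $\M_\theta(O)\preceq(h+1)\mathcal{M}_\theta(O)$ for every set $O$. It follows that the denominator in $e(w)$ is within a constant factor of $\OPT(\theta)$. For the set $S$ obtained from $w^*$ and any $|O|\leqslant n$, we conclude that
\[
1/\rho(S)\geqslant c\,e(w^*)\geqslant c\,e(O)\geqslant c^2/\rho(O).
\]

\medskip
For the remaining results, let $\mathcal H$ be a set of $k$ groups. Append their indicators to $\X$ as $k$ new columns, and remove their random effects. Denote the resulting information matrix by $\widetilde\M_\tau(w)$. The proofs of Lemmas \ref{lem1} and \ref{lem3} and of Theorem \ref{th4}(i) apply to it with $p+k$ in place of $p$.

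\begin{slemma}\label{lemS3}
If all $\theta_\ell>0$ and $\kappa=\kappa\{\widetilde\M_\theta(S),\widetilde\M_\theta(O)\}$ is finite, then
\[
\phi_D\{\M_\theta(O)\}\leqslant\frac{\kappa+k}{p}\,\phi_D\{\M_\theta(S)\}.
\]
\end{slemma}

\pf{Proof}
Let $\mathbf P$ be the diagonal matrix with zeros in the first $p$ places and with $1/\theta_\ell$ in the place of each group in $\mathcal H\cap\G_\ell$. Put $\mathbf J(\cdot)=\widetilde\M_\theta(\cdot)+\mathbf P$. By \eqref{var}, $\M_\theta(\cdot)$ is the Schur complement of $\mathbf J(\cdot)$ on the first $p$ coordinates. Moreover, $\kappa\{\mathbf J(S),\mathbf J(O)\}\leqslant\kappa+\kappa(\mathbf P,\mathbf P)=\kappa+k$.

Let $\M^\delta$ be the Schur complement of $\mathbf J(S)+\delta\I$. Its inverse is the leading block of $(\mathbf J(S)+\delta\I)^{-1}$. Since $\mathbf J(O)\succeq\mathrm{diag}\{\M_\theta(O),\mathbf 0\}$, we have $\tr\{(\M^\delta)^{-1}\M_\theta(O)\}\leqslant\kappa+k$. Apply \eqref{amgm} and let $\delta\downarrow0$, so that $\M^\delta\to\M_\theta(S)$.

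\pf{Proof of Remark \ref{rem3}}
Let $\mathcal H$ contain all $R$ groups. Then $\widetilde\M(w)$ is linear in $w$ and free of $\theta$. Apply Lemma \ref{lemS1}, with $\epsilon=1/2$, to half of the weights given by Lemma \ref{lem3}. The support $S$ has at most $n$ units, and $\kappa\leqslant4(p+R)$ for every $|O|\leqslant n$. Lemma \ref{lemS3} gives the claim for positive $\theta$, and continuity gives it for the rest.

\pf{Proof of Theorem \ref{th6}}
Put $k=p+3$ and $a=\lfloor n/(2k)\rfloor\geqslant2$. Let $\mathcal H$ consist of the $k$ largest groups, or of all groups if there are fewer than $k$. Let $a_0$ be the smaller of $a$ and the size of the $k$th largest group, with $a_0=1$ if there is no such group. Write $\psi=\theta+1/a_0$.

\emph{First stage.} If $a_0=1$, take no pilot and put $\hat\tau=1$. Otherwise observe $a_0$ units from each group of $\mathcal H$, which uses at most $n/2$ units. The $k$ group means are independent with variance $\sigma^2\psi$, and they admit three orthonormal linear combinations whose means vanish for all $\bb$. The within-group contrasts have dimension $k(a_0-1)\geqslant p+3$, so they also admit three such combinations. These have variance $\sigma^2$ and are independent of the group means. The ratio of the two sums of squares equals $\psi F$, where $F$ has the $F_{3,3}$ distribution. Put $\hat\tau=\min(1,\psi F)$.

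\emph{Second stage.} Let $\tilde w$ be the weights of Lemma \ref{lem3} for $\widetilde\M_{\hat\tau}$. Round $c\tilde w$ by Theorem \ref{th4}(i), with $B=1$ and $\epsilon=1/2$. Round $c(w_1+w_\infty)$ by Theorem \ref{th4}(ii). For small $c$, each of the two sets has at most $n/4$ units. Let $S$ be their union with the pilot.

If $\theta>1$, then \eqref{large} holds, and \eqref{amgm} bounds the ratio by a constant. Suppose that $\theta\leqslant1$. Put $Y_1=\max(1,\hat\tau/\psi)$ and $Y_2=\max(1,\psi/\hat\tau)$. Since $\psi\leqslant2$, we have $Y_1Y_2\leqslant\max(2,F,1/F)$, where $F=1$ if there is no pilot. Because $\mathrm E F\leqslant3$ and $\mathrm E F^{-1}\leqslant3$, it follows that $\mathrm E(Y_1Y_2)\leqslant8$.

Let $\theta'=\theta+1/a\leqslant\psi$. Lemma \ref{lemS2} gives $\OPT(\theta)\leqslant(1+m/a)\OPT(\theta')\leqslant C\,\OPT(\theta')$. Let $O$ attain $\OPT(\theta')$. If $a_0=a$, then $\theta'=\psi$. If $a_0<a$, every group outside $\mathcal H$ has at most $a_0$ units, so raising its ratio from $\theta'$ to $\psi$ adds at most $\I$ to the covariance. In both cases Lemma \ref{lem1} gives
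\begin{align*}
\widetilde\M_{\theta'}(O)&\preceq2\widetilde\M_\psi(O)\preceq2Y_1\widetilde\M_{\hat\tau}(O),\\
\widetilde\M_{\theta'}(S)&\succeq\widetilde\M_\psi(S)\succeq Y_2^{-1}\widetilde\M_{\hat\tau}(S)\succeq cY_2^{-1}\widetilde\M_{\hat\tau}(\tilde w).
\end{align*}
By Lemma \ref{lem3}, $\kappa\{\widetilde\M_{\theta'}(S),\widetilde\M_{\theta'}(O)\}\leqslant CY_1Y_2(p+k)$. Since $k\leqslant4p$, Lemma \ref{lemS3} yields
\[
\OPT(\theta)\leqslant CY_1Y_2\,\phi_D\{\M_{\theta'}(S)\}\leqslant CY_1Y_2\,\phi_D\{\M_\theta(S)\}.
\]
Dividing by $\phi_D\{\M_\theta(S)\}$ and taking expectations completes the proof.

\section*{References}
\begin{description}\small
\item Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Mathematical Programming}, 186, 439--478.
\item Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. \emph{Annals of Statistics}, 35, 772--792.
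\item Dette, H. (1997). Designing experiments with respect to `standardized' optimality criteria. \emph{Journal of the Royal Statistical Society, Series B}, 59, 97--110.
\item Goel, A. and Meyerson, A. (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica}, 44, 301--323.
\item Gupta, S., Moondra, J., and Singh, M. (2023). Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 363--366.
\item Lau, L. C., Wang, R., and Zhou, H. (2024). Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
\item Liu, S., Chepuri, S. P., Fardad, M., Ma\c{s}azade, E., Leus, G., and Varshney, P. K. (2016). Sensor selection for estimation with correlated measurement noise. \emph{IEEE Transactions on Signal Processing}, 64, 3509--3522.
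\item Ma, P. and Sun, X. (2015). Leveraging for big data regression. \emph{WIREs Computational Statistics}, 7, 70--76.
\item Majumdar, D. and Stufken, J. (2008). Optimal designs for mixed models in experiments based on ordered units. \emph{Annals of Statistics}, 36, 1090--1107.
\item P\'azman, A., Hainy, M., and M\"uller, W. G. (2022). A convex approach to optimum design of experiments with correlated observations. \emph{Electronic Journal of Statistics}, 16, 5659--5691.
\item Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.
\item van Breukelen, G. J. P. and Candel, M. J. J. M. (2015). Efficient design of cluster randomized and multicentre trials with unknown intraclass correlation. \emph{Statistical Methods in Medical Research}, 24, 540--556.
\item Wang, H., Yang, M., and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. \emph{Journal of the American Statistical Association}, 114, 393--405.
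\item Wang, L., Elmstedt, J., Wong, W. K., and Xu, H. (2021). Orthogonal subsampling for big data linear regression. \emph{Annals of Applied Statistics}, 15, 1273--1290.
\item Wu, S., Wong, W. K., and Crespi, C. M. (2017). Maximin optimal designs for cluster randomized trials. \emph{Biometrics}, 73, 916--926.
\item Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T., and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.
\item Zhu, J., Wang, L., and Sun, F. (2024). Group-orthogonal subsampling for hierarchical data based on linear mixed models. \emph{Journal of Computational and Graphical Statistics}; arXiv:2310.10052.
\end{description}

\end{document}
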